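\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On the Approximability of Weighted External Domination under a Budget:\\ A Separation from $1-1/e$ and a $3/5$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In external domination, a set of selected vertices is credited only for the dominated vertices that lie outside it. The standard objective, which credits the selected vertices too, has optimal approximation ratio $1-1/e$, even when vertices have weights and costs and the selection must respect a budget. We prove that in this weighted and budgeted setting the external objective is strictly harder. There is an absolute constant $\delta>0$ such that approximating it within $1-1/e-\delta$ is \textbf{NP}-hard, in undirected graphs and for any fixed number of hops. The proof uses both non-uniform weights and non-uniform costs. We also prove that the difference is small, by giving a randomized polynomial time algorithm with expected ratio $3/5$. It allows arbitrary nonnegative costs and arbitrary nonnegative, possibly asymmetric, utilities, so it covers directed graphs and committee elections. The best earlier guarantee that we know of in this generality is $0.464$.
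\end{abstract}

\section{Introduction}

A campaign that hires influencers wants to reach people other than those it has hired. Likewise, a committee elected from among the voters should be judged by how well it represents those who are not on it. Aivasiliotis and Pagourtzis~\cite{AP} formalized these goals as Max Ext-Domination and Max Ext-Representation, and obtained the approximation ratios $0.5307$ and $0.462$. The standard versions of both problems count the selected vertices as well, and for them the optimal ratio is $1-1/e$~\cite{Feige}.

These numbers leave two questions open. First, is the external objective really harder to approximate than the standard one, or are the known analyses just weaker? Second, if it is harder, how much must be lost?

We study both questions when individuals have different weights, selecting them has different costs, and there is a budget. For the standard objective this generality is free, as the ratio remains $1-1/e$~\cite{KMN}. For the external objective it creates a tension, since the vertices that are good to select may also be valuable to dominate.

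\subsection{Our contribution}

We answer the first question with a separation. For some absolute constant $\delta>0$, weighted and budgeted external domination is \textbf{NP}-hard to approximate within $1-1/e-\delta$ (Theorem~\ref{thm:hard}). To our knowledge, no hardness beyond the $1-1/e$ inherited from Maximum Coverage was known for this problem.

For the second question, we show that the loss is less than $0.033$. We give a randomized algorithm with expected ratio $3/5$ for a more general problem, in which every participant has an arbitrary nonnegative utility for every possible representative (Theorem~\ref{thm:alg}). Its core is a rounding procedure that does not increase any selection probability and gives each participant more than $3/5$ of its fractional utility (Theorem~\ref{thm:round}). The ratio carries over to the unweighted problems of~\cite{AP}. These include elections in the unrestricted Rational-Candidate Setting, for which a constant ratio was left open there (Corollary~\ref{cor}).

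We do not determine the exact threshold. The constant $\delta$ is very small and depends on the parameters of a PCP. The separation uses both weights and costs, and we make no such claim when either is uniform. The running time of the algorithm is a polynomial of very large degree, because of an enumeration step.

The proofs are in the Appendix.

\subsection{Related work}

The external objective is nonnegative and submodular, but not monotone. General results on such functions therefore apply. The best one that we know of is the ratio $2\sqrt3-3-\varepsilon\approx0.464$ of Aggarwal and Du~\cite{AD}, which holds under a knapsack constraint. Algorithms restricted to value queries cannot reach $0.471$~\cite{AL}. Du~\cite{Du} studies explicitly given objectives, including directed hypergraph cuts, by solving a concave relaxation and shrinking its coordinates. For unbounded arity this also gives $2\sqrt3-3$. Our algorithm uses an additional property of domination, namely that each vertex needs only one dominator.

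Without a budget, external domination is the maximum spanning star forest problem~\cite{Nguyen}. Chen et al.~\cite{Chen} obtain the ratio $0.64$ for its node-weighted undirected version. Their rounding may select many more vertices than the linear program does, so it does not respect a budget. Objectives that exclude the selected vertices also appear in object allocation~\cite{Fotakis} and in threshold models of influence~\cite{Bazgan}.

\paragraph*{Related work on the techniques}
Rounding with shared exponential clocks goes back to Kleinberg and Tardos~\cite{KT} and Buchbinder, Naor and Schwartz~\cite{BNS}, and was applied to facility location in~\cite{ANS}. Selecting a vertex that precedes all of its neighbors is a classical rule for independent sets~\cite{Luby}. Our procedure combines that rule with independent rounding. We enforce the budget by partial enumeration, as in~\cite{KMN,KST}. The building block of our reduction is the construction of Feige~\cite{Feige}; what is new is the way in which two copies of it are composed.

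\section{Budgeted domination under the standard objective}

\begin{definition}[Budgeted Max $k$-hop Domination]\label{def:dom}
The input is an undirected graph with vertex weights $w_v\ge0$, vertex costs $c_v\ge0$ and a budget $B\ge 0$. A vertex set $A$ is \textup{feasible} if $c(A)\le B$. The goal is to find a feasible set maximizing $dom(A)=w(\mathcal N_k[A])$, where $\mathcal N_k[A]$ is the set of vertices within distance $k$ of $A$.
\end{definition}

This problem can be approximated within $1-1/e$~\cite{KMN}. We will need a refined form of the matching lower bound, which we now set up.

\subsection{Label Cover and probes}

A Label Cover instance consists of a biregular bipartite graph with sides $U$ and $Z$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{uz}:\Sigma\to\Gamma$ for each edge. A labeling $\ell$ of $U$ by $\Sigma$ and of $Z$ by $\Gamma$ satisfies the edge $uz$ if $\pi_{uz}(\ell(u))=\ell(z)$. The \emph{value} of the instance is the largest fraction of edges that a labeling satisfies. For every $\eta>0$ there is a polynomial time reduction from 3SAT to Label Cover, with alphabets depending only on $\eta$, that gives value $1$ for satisfiable formulas and value at most $\eta$ for unsatisfiable ones~\cite{ALMSS,Raz}.

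\begin{definition}[Probes, blocks and intensities]
Fix an integer $r\ge1$. Given $z\in Z$ and a map $g:\Gamma\to[2r]$, the \textup{probe} of a neighbor $u$ of $z$ and an index $j\in[2r]$ is
\[\Pi(u,j)=\{(u,\sigma):\sigma\in\Sigma,\ g(\pi_{uz}(\sigma))=j\}.\]
A \textup{block} is a tuple $(z,g,u_1,\dots,u_{2r})$ in which every $u_j$ is a neighbor of $z$. Its \textup{lower} probes are $\Pi(u_j,j)$ for $j\le r$, and its \textup{upper} probes are $\Pi(u_j,j)$ for $j>r$.

For $X\subseteq U\times\Sigma$, let $\|X\|=|X|/|U|$ and $X_u=\{\sigma:(u,\sigma)\in X\}$. The \textup{intensity} $\tau_X(z)\ge0$ is defined by
\[e^{-\tau_X(z)/(2r)}=\E_u\Big[\big(1-\tfrac1{2r}\big)^{|\pi_{uz}(X_u)|}\Big],\]
where $u$ is a uniform neighbor of $z$.
\end{definition}

If $\ell$ satisfies all edges, the set $X^*=\{(u,\ell(u)):u\in U\}$ has $\|X^*\|=1$, and it meets $\Pi(u,j)$ exactly when $j=g(\ell(z))$. When the value is small, probes behave almost independently instead.

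\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item[(i)] For uniform $z\in Z$, we have $\E_z[\tau_X(z)]\le(1+1/r)\|X\|$.
\item[(ii)] For all $r$ and $\varepsilon>0$ there is an $\eta>0$ such that the following holds in instances of value at most $\eta$. Fix $n\le2r$, sets $X_1,\dots,X_n\subseteq U\times\Sigma$ and indices $j_1,\dots,j_n\in[2r]$, with repetitions allowed. Let $p(z)$ be the probability that $X_i\cap\Pi(u_i,j_i)=\emptyset$ for all $i$, for a uniform $g$ and independent uniform neighbors $u_i$ of $z$. Then
\[\E_z\Big|p(z)-\exp\Big(-\frac1{2r}\sum_i\tau_{X_i}(z)\Big)\Big|\le\varepsilon\big(1+\max_i\|X_i\|\big).\]
\end{enumerate}
\end{lemma}

\subsection{Maximum Coverage}

Lemma~\ref{lem:probe} gives Feige's theorem in the following form.

\begin{lemma}\label{lem:feige}
There are a constant $M$ and a polynomial time reduction from 3SAT to pairs consisting of an integer $K$ and an indexed family $\mathcal F$ of $MK$ subsets of a set $\Omega$, with the following properties. If the formula is satisfiable, some $K$ of the sets cover $\Omega$. Otherwise, for every $s\ge0$, any $sK$ of the sets leave at least an $e^{-s}-10^{-6}$ fraction of $\Omega$ uncovered.
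\end{lemma}

\section{Budgeted Max $k$-hop Ext-Domination}

\subsection{Problem definition}

\begin{definition}[Budgeted Max $k$-hop Ext-Domination]
The input and the feasible sets are those of Definition~\ref{def:dom}. The goal is to maximize $ext(A)=w(\mathcal N_k[A]\setminus A)$.
\end{definition}

\subsection{A separation from the standard objective}

\begin{theorem}\label{thm:hard}
There is an absolute constant $\delta>0$ such that, for every fixed $k\ge1$, it is \textup{\textbf{NP}}-hard to approximate \textup{Budgeted Max $k$-hop Ext-Domination} within $1-1/e-\delta$. This holds with polynomially bounded integer weights and costs.
\end{theorem}

The reduction has a middle layer of vertices that carry weight and are also needed as dominators. The layer is divided into blocks, and one purchase from a shared pool dominates a whole block. If the formula is satisfiable, we can dominate half of the blocks in this way and select middle vertices only in the other half. Nothing is then spent on dominating a selected vertex.

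If the formula is unsatisfiable, purchases behave like random ones. To come close to $1-1/e$ on the rest of the graph, a solution must then select about equally many middle vertices in nearly every block. Hence a fraction of about $1-e^{-1/2}$ of them lie in blocks that are already dominated, and their weight is forfeited. A ratio of $1-1/e$ tolerates only a fraction $1-2/e$, which is smaller.

\section{Budgeted Max Ext-Representation}

\subsection{Problem definition}

\begin{definition}[Budgeted Max Ext-Representation]\label{def:rep}
The input is a set $V$ of participants with costs $c_v\ge0$, a budget $B\ge0$, and for all distinct $u,v\in V$ the utility $w_{uv}\ge0$ that $v$ derives from being represented by $u$. The goal is to find a committee $A\subseteq V$ with $c(A)\le B$ that maximizes
\[ext(A)=\sum_{v\notin A}\max_{u\in A}w_{uv}.\]
We set $w_{vv}=0$, and a maximum over the empty set is $0$.
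\end{definition}

Budgeted Max $k$-hop Ext-Domination is the case in which $w_{uv}=w_v$ if $v$ is within $k$ hops of $u$, and $w_{uv}=0$ otherwise. Directed and edge-weighted graphs are covered in the same way. A voter who is not a candidate is given a cost larger than $B$.

\subsection{A framework for rounding fractional committees}

We give each $v\in V$ a private \emph{fallback} $\bot_v$, which stands for an option that is always available, such as having no representative. The \emph{labels} of $v$ are the elements of $V\cup\{\bot_v\}$.

\begin{definition}[Fractional committee]
A \textup{fractional committee} consists of $x\in[0,1]^V$ and, for each $v$, a probability distribution $(y_{uv})_u$ on the labels of $v$, such that $y_{vv}=x_v$ and $y_{uv}\le x_u$ for all $u\in V$.
\end{definition}

Independent rounding selects $v$ whether or not it is already represented, which is expensive when $x_v$ is large. Algorithm~\ref{alg:round} uses two deadlines $a(x)\le b(x)$ instead. A participant is selected if its clock rings by the first deadline. It is also selected if its clock rings by the second deadline and before the clocks of all its other labels. Division by zero gives $+\infty$.

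\begin{algorithm}[htb]
\caption{\textsc{Round}}\label{alg:round}
\textbf{input}: A fractional committee $(x,y)$ on $V$.\\
\textbf{output}: A random set $A\subseteq V$.
\begin{algorithmic}[1]
\STATE Draw an independent exponential variable $\xi_u$ of mean $1$ for every participant and every fallback $u$.
\STATE Let each $v$ \emph{nominate} the label $\nu(v)$ that minimizes $\xi_u/y_{uv}$ among its labels $u$.
\FOR{\textbf{each} $v$ with $x_v>0$}
\STATE $T_v\leftarrow\xi_v/x_v$
\STATE Put $v$ in $A$ if $T_v\le a(x_v)$, or if $T_v\le b(x_v)$ and $\nu(v)=v$.
\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

By the standard properties of exponential variables, $\Pr[\nu(v)=u]=y_{uv}$.

\begin{theorem}\label{thm:round}
There are deadlines $0\le a(x)\le b(x)\le6$ such that, for every fractional committee and every $v\in V$,
\begin{enumerate}
\item[(i)] $\Pr[v\in A]\le x_v$;
\item[(ii)] $\Pr[u\in A\mid\nu(v)=u]\ge1-1/e$ for every participant $u\ne v$ with $y_{uv}>0$;
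\item[(iii)] $\Pr[v\in A\mid\nu(v)=u]\le0.032$ for every label $u\ne v$ with $y_{uv}>0$.
\end{enumerate}
\end{theorem}

Thus, given that $v$ nominates $u\neq v$, with probability at least
\[\alpha:=1-1/e-0.032>0.6001\]
the nominee is available and $v$ stays outside the committee.

\subsection{A $3/5$-approximation algorithm}

\textsc{Round} respects the budget only in expectation, and a single clock may affect a large part of the cost. Algorithm~\ref{alg:main} removes such clocks, by guessing the most influential members of an optimal committee and then discarding some nominations of small utility. It uses the monotone submodular function $h(A)=\sum_{v\in V}\max_{u\in A}w_{uv}$ and the constants
\[\varepsilon=10^{-5},\qquad\zeta=\varepsilon^4/5000,\qquad m=8/(\varepsilon\zeta).\]

\begin{algorithm}[htb]
\caption{}\label{alg:main}
\textbf{input}: An instance of Budgeted Max Ext-Representation.\\
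\textbf{output}: A feasible committee.
\begin{algorithmic}[1]
\FOR{\textbf{each} feasible $F\subseteq V$ with $|F|\le m$}
\STATE Record $F$. Let $B'=B-c(F)$ and $f_v=\max_{u\in F}w_{uv}$, and give $\bot_v$ the utility $w_{\bot_vv}=f_v$.
\STATE Call $u\notin F$ \emph{eligible} if $h(F\cup\{u\})-h(F)\le h(F)/m$ and $c_u\le\zeta B'$.
\STATE By linear programming, maximize $\sum_{v}\sum_u w_{uv}y_{uv}$ over the fractional committees on $V\setminus F$ with $x$ supported on eligible participants and $\sum_uc_ux_u\le(1-\varepsilon)B'$. Let $\Lambda$ be the optimum.
\STATE Keeping $x$, recompute $y$ by letting each $v$ fill its labels $u\ne v$ in order of decreasing utility.
\STATE For distinct participants $u,v$ with $(w_{uv}-f_v)B'<\varepsilon\Lambda c_vx_v$, move the mass $y_{uv}$ to $\bot_v$.
\STATE $A\leftarrow\textsc{Round}(x,y)$. Record $F\cup A$ if it is feasible.
\ENDFOR
\RETURN a recorded set with the largest value of $ext$
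\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} runs in polynomial time and always returns a feasible solution of \textup{Budgeted Max Ext-Representation}. The expected value of this solution is at least $3/5$ of the optimum.
\end{theorem}

Consequently, unless $\textbf{NP}\subseteq\textbf{BPP}$, the best ratio attainable in randomized polynomial time lies in $[3/5,\,1-1/e-\delta]$ for both budgeted external problems.

\section{Applications to the unweighted problems}

The problems of~\cite{AP} have unit weights and ask for exactly $p$ dominators or committee members. In their elections, a voter is represented if it approves of a member. Under the Non-Secrecy Setting it is known who cast each ballot. Under the Rational-Candidate Setting the ballots are anonymous, but it is known which candidates voted, and each of them approves of itself.

\begin{corollary}\label{cor}
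The following problems have randomized polynomial time algorithms with expected ratio $3/5$: \textup{Max $k$-hop Ext-Domination}, and \textup{Max Ext-Representation} under either setting, with no further restriction on the ballots.
\end{corollary}

We leave open the exact threshold of the budgeted problems. It is also open whether $1-1/e$ can be attained for arbitrary utilities when all costs are equal.

\appendix

\section{Proofs from Section 2}

\subsection{Proof of Lemma~\ref{lem:probe}}

By biregularity, a uniform neighbor of a uniform $z$ is uniform in $U$, and the two form a uniform edge.

(i) Jensen's inequality gives $\tau_X(z)\le-2r\ln(1-\frac1{2r})\cdot\E_u|X_u|\le(1+\frac1r)\E_u|X_u|$. Now average over $z$.

(ii) Fix $z$ and the $u_i$, and put $G_i=\pi_{u_iz}((X_i)_{u_i})$. If the $G_i$ are pairwise disjoint, the $n$ events depend on disjoint coordinates of $g$. They then hold together with probability $\prod_i(1-\frac1{2r})^{|G_i|}$. Given $z$, the expectation of this product is the exponential in the statement. It therefore suffices to bound the probability that two of the $G_i$ intersect.

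Let $N=\lceil2r/\varepsilon\rceil$. By Markov's inequality, some list $(X_i)_{u_i}$ has more than $N$ elements with probability at most $\varepsilon\max_i\|X_i\|$. For $i\ne i'$, let $q$ be the probability that both lists have at most $N$ elements and $G_i\cap G_{i'}\ne\emptyset$. Label each $u$ by a random element of $(X_i)_u$. Label each $z$ by the projection of a random element of $(X_{i'})_{u'}$, for a random neighbor $u'$. Use arbitrary labels where a list is empty. This labeling satisfies at least a $q/N^2$ fraction of the edges in expectation, so $q\le N^2\eta$. There are at most $2r^2$ pairs, and $\eta=\varepsilon/(2r^2N^2)$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:feige}}

Let $\Omega$ be the set of blocks. Index $\mathcal F$ by $U\times\Sigma$, and let $(u,\sigma)$ cover the blocks that have it in one of their probes. Put $K=|U|$ and $M=|\Sigma|$. In the satisfiable case, $X^*$ covers every block.

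In the unsatisfiable case, the claim is trivial for $s>14$. For $s\le14$, Lemma~\ref{lem:probe} and Jensen's inequality show that the uncovered fraction is at least
\[e^{-(1+1/r)s}-15\varepsilon\ge e^{-s}-14/r-15\varepsilon.\]
It remains to take $r$ large and $\varepsilon$ small. \qed

\section{Proofs from Section 3}

\subsection{Reduction graph}

Given a formula, first apply Lemma~\ref{lem:feige} to obtain $\Omega$, $\mathcal F$ and $K$. Define the constants
\[P=1000,\qquad B=2P+M-\tfrac12.\]
Choose new constants $r$ and $\varepsilon$ so that, with $\varepsilon'=(3+2B)\varepsilon$,
\begin{equation}\label{eq:err}
\frac Br+(P+M+1)\varepsilon'+P\sqrt{3\varepsilon'}\le0.008.
\end{equation}
Reduce the same formula to a second Label Cover instance, with the $\eta$ that Lemma~\ref{lem:probe} gives for $r$ and $\varepsilon$. From now on, probes and blocks refer to this instance, and $\mathcal B$ is its set of blocks.

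The budget is $B$. The graph has five classes of vertices, and it has only the edges listed here.
\begin{enumerate}
\item The \emph{shared selectors} form one copy of $U\times\Sigma$. Each has weight $0$ and cost $(3P+M)/(2|U|)$.
\item For each $S\in\mathcal F$, the \emph{$S$-selectors} form another copy of $U\times\Sigma$. Each has weight $0$ and cost $1/(2K|U|)$.
\item Each block has an \emph{anchor}, which is adjacent to the shared selectors in all $2r$ probes of the block. The anchors have equal weights that sum to $P$, and each costs $B+1$.
\item Each block $b$ and each $S\in\mathcal F$ give a \emph{middle vertex} $(b,S)$. It is adjacent to the shared selectors in the lower probes of $b$, and to the $S$-selectors in the upper probes of $b$. It has weight $1/(K|\mathcal B|)$ and cost $P/(K|\mathcal B|)$. The weights of the middle vertices sum to $M$.
\item Each block $b=(z,g,u_1,\dots,u_{2r})$, each tuple $(u'_1,\dots,u'_r)$ of neighbors of $z$, and each $\omega\in\Omega$ give a \emph{client} of $b$. It is adjacent to the shared selectors in the probes $\Pi(u'_j,j)$ for $j\le r$, and to every $(b,S)$ with $\omega\in S$. The clients have equal weights that sum to $P$, and each costs $B+1$.
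\end{enumerate}
The graph has polynomial size. Clearing denominators makes all weights and costs polynomially bounded integers.

A feasible set $A$ contains no anchor and no client. Let $X$ be its set of shared selectors, let $Y_S$ be its set of $S$-selectors, and let $s_bK$ be the number of its middle vertices in block $b$. For uniform $S\in\mathcal F$ and $b\in\mathcal B$,
\begin{equation}\label{eq:cost}
c(A)=\frac{3P+M}2\|X\|+\frac M2\,\E_S\|Y_S\|+P\,\E_b[s_b].
\end{equation}

\subsection{The gap}

\begin{lemma}\label{lem:gap}
Let $k=1$.
\begin{enumerate}
\item If the formula is satisfiable, some feasible $A$ has $ext(A)=B$.
\item Otherwise, every feasible $A$ has $ext(A)\le(1-1/e)B-0.05$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\ell$ satisfy all edges, and let $\mathcal F^*$ consist of $K$ sets that cover $\Omega$. Call a block \emph{low} if $g(\ell(z))\le r$, and \emph{high} otherwise. Exactly half of the blocks are low. Take $X=X^*$. Take $Y_S=X^*$ for $S\notin\mathcal F^*$, and $Y_S=\emptyset$ for $S\in\mathcal F^*$. Select $(b,S)$ when $b$ is high and $S\in\mathcal F^*$. By~\eqref{eq:cost}, the cost is
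\[\frac{3P+M}2+\frac{M-1}2+\frac P2=B.\]
The set $X$ dominates all anchors, and all middle vertices and clients of low blocks. In a high block, the selected middle vertices dominate the clients, and each unselected $(b,S)$ is dominated by $Y_S$. The selected middle vertices weigh $1/2$ in total, so $ext(A)=2P+M-\frac12=B$.

2. Let $A$ be feasible. All expectations below are over a uniform block $b$, with first coordinate $z$, and an independent uniform $S\in\mathcal F$. Write $\tau=\tau_X(z)$ and $\tau_S=\tau_{Y_S}(z)$, and put
\[d_1=\tau-1,\qquad d_2=\frac{\tau+\tau_S}2-1,\qquad d_3=\frac\tau2+s_b-1.\]
By~\eqref{eq:cost} and Lemma~\ref{lem:probe}(i),
\begin{equation}\label{eq:lin}
\E[Pd_1+Md_2+Pd_3]\le\Big(1+\frac1r\Big)B-(2P+M)=\frac Br-\frac12.
\end{equation}
Equation~\eqref{eq:cost} also gives $\|X\|\le2$ and $\E\|Y_S\|\le2B$. So every use of Lemma~\ref{lem:probe}(ii) below has average error at most $\varepsilon'$. We bound the contribution of each class to $ext(A)$.

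\emph{Anchors.} They contribute at most $P\,\E[1-e^{-1-d_1}]+P\varepsilon'$.

\emph{Middle vertices.} Those with a neighbor in $A$ weigh at most $M\,\E[1-e^{-1-d_2}]+M\varepsilon'$. Let $\chi_b=1$ if $X$ meets a lower probe of $b$, and $\chi_b=0$ otherwise. If $\chi_b=1$, the selected middle vertices of $b$ have a neighbor in $A$ but do not contribute. So we may subtract $\E[\chi_bs_b]$ from the bound.

\emph{Clients.} Let $\mu_b$ be the fraction of tuples $(u'_1,\dots,u'_r)$ whose probes all miss $X$. Given $z$, the first two moments of $\mu_b$ are the probabilities that $X$ misses $r$ probes and $2r$ probes, where in the second case each index is used twice. Hence Lemma~\ref{lem:probe}(ii) gives
\[\E\big[(\mu_b-e^{-\tau/2})^2\big]=\E\big[\mu_b^2-e^{-\tau}\big]-2\,\E\big[e^{-\tau/2}(\mu_b-e^{-\tau/2})\big]\le3\varepsilon'.\]
Within a block, the tuple and the element $\omega$ of a client vary independently. By Lemma~\ref{lem:feige}, at least a $\mu_be^{-s_b}-10^{-6}$ fraction of the clients of $b$ is undominated. So the clients contribute at most $P\,\E[1-e^{-1-d_3}]+P\sqrt{3\varepsilon'}+0.001$.

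Let $\phi(d)=e^{-d}-1+d\ge0$, so that $1-e^{-1-d}=(1-\frac1e)+\frac de-\frac{\phi(d)}e$. We add the three bounds, use~\eqref{eq:lin}, and drop the term with $\phi(d_2)$. This gives
\begin{equation}\label{eq:sum}
ext(A)\le\Big(1-\frac1e\Big)\Big(B+\frac12\Big)-\frac1{2e}-R+0.001+\frac Br+(P+M)\varepsilon'+P\sqrt{3\varepsilon'},
\end{equation}
where $R=\E\big[\frac Pe\phi(d_1)+\frac Pe\phi(d_3)+\chi_bs_b\big]$.

It remains to bound $R$ from below. Since $s_b=\frac12+d_3-\frac{d_1}2$, we have $\chi_bs_b\ge\frac{\chi_b}2-|d_3|-\frac{|d_1|}2$. Moreover,
\[\E[\chi_b]\ge\E[1-e^{-\tau/2}]-\varepsilon'\ge1-e^{-1/2}-\tfrac12\E|d_1|-\varepsilon'.\]
Therefore $\E[\chi_bs_b]\ge\frac12(1-e^{-1/2})-\E|d_1|-\E|d_3|-\varepsilon'$.

Next, $|d|-D\phi(d)\le1/D$ for all real $d$ and all $D>1$. For $d\le0$ this follows from $\phi(d)\ge d^2/2$. For $d\ge0$ the left side is largest at $d=-\ln(1-1/D)\ge1/D$, where it equals $1-(D-1)d\le1/D$. Taking $D=P/e$, we obtain
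\[R\ge\frac{1-e^{-1/2}}2-\frac{2e}P-\varepsilon'.\]
Substituting this in~\eqref{eq:sum} and using~\eqref{eq:err},
\[ext(A)\le\Big(1-\frac1e\Big)B-\frac12\Big(\frac2e-e^{-1/2}\Big)+\frac{2e}P+0.009.\]
The claim follows, since $\frac12(2/e-e^{-1/2})>0.0646$ and $2e/P<0.0055$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

The number $B$ is an absolute constant. For $k=1$, Lemma~\ref{lem:gap} proves the theorem with $\delta=0.04/B$. For larger $k$, replace every edge by a path of $k$ edges whose inner vertices have weight $0$ and cost $B+1$. The feasible sets and their values do not change. \qed

\section{Proofs from Section 4}

We use two standard inequalities for independent random variables~\cite{BLM}. Harris's inequality says that two events that are increasing in every variable are nonnegatively correlated. The Efron--Stein inequality says that $\mathrm{Var}(Y)\le\frac12\sum_i\E[(Y-Y^{(i)})^2]$, where $Y^{(i)}$ is the value of $Y$ after the $i$-th variable is resampled.

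\subsection{Choice of the deadlines}

For $\lambda\ge0$ and $0\le t_0\le t_1\le1$ with $t_1>0$, define
\begin{align*}
Q&=(1+\lambda)\int_{t_1}^1(1-t)t^{\lambda-1}\,dt,\\
C&=Q+(1+\lambda)\int_{t_0}^1t^\lambda\,dt=Q+1-t_0^{1+\lambda},\\
L&=(1+\lambda)\Big(\int_{t_1}^1(1-t)t^\lambda\,dt+\int_{t_0}^1t^{\lambda+1}\,dt\Big)=1-t_1^{1+\lambda}+\frac{1+\lambda}{2+\lambda}\big(t_1^{2+\lambda}-t_0^{2+\lambda}\big).
\end{align*}
For $\lambda>0$ we have $Q=\frac{1+\lambda}\lambda(1-t_1^\lambda)-(1-t_1^{1+\lambda})$.

\begin{lemma}\label{lem:dead}
For every $0<\lambda\le3/4$ there are $t_0\le t_1$ with $C=1$, $\lambda Q\le0.032$, $L\ge1-1/e$ and $t_0^{1+\lambda}\ge e^{-6}$.
\end{lemma}

\begin{proof}
Let $J=(1+\lambda)^{-(1+\lambda)/\lambda}$, which lies in $[1/4,1/e]$. For $0\le q\le J$, define $t_1$ by $Q=q$ and $t_0$ by $t_0^{1+\lambda}=q$, so that $C=1$. As $q$ grows, $t_1$ decreases from $1$ and $t_0$ increases from $0$. They meet at $q=J$, where $t_0^\lambda=t_1^\lambda=1/(1+\lambda)$.

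Take $q=\min\{J,0.032/\lambda\}>e^{-6}$. Only the bound on $L$ remains to be proved. If $q=J$, then $L=1-J\ge1-1/e$. So assume that $q=0.032/\lambda$, keep the resulting $t_0,t_1$ fixed, and put
\[p(t)=(t-t_0)^++(1-t)(1-t_1/t)^+,\qquad\Psi(\lambda')=\int_0^1(1+\lambda')t^{\lambda'}p(t)\,dt.\]
The function $p$ vanishes up to $t_0$. Its derivative is $1$ on $(t_0,t_1)$ and $t_1/t^2$ on $(t_1,1)$. Integration by parts gives $\Psi(\lambda')=\int_0^1(1-t^{1+\lambda'})p'(t)\,dt$, so $\Psi$ is concave.

For any parameters $\lambda',t_0',t_1'$, with values $Q',C',L'$, we have
\[L'-t_0C'-(t_1-t_0)Q'=(1+\lambda')\Big(\int_{t_0'}^1(t-t_0)t^{\lambda'}dt+\int_{t_1'}^1(1-t)\Big(1-\frac{t_1}t\Big)t^{\lambda'}dt\Big)\le\Psi(\lambda'),\]
and equality holds for $(\lambda,t_0,t_1)$ itself. We use the following four choices, whose values come from the closed forms above. Each has $C'\le1$ and $L'\ge1-1/e=0.632120\ldots$
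\begin{center}
\begin{tabular}{cccccc}
\toprule
$\lambda'$&$t_0'$&$t_1'$&$Q'$ at most&$C'$ at most&$L'$ at least\\
\midrule
$0$&$1/e$&$1/e$&$0.368$&$1$&$1-1/e$\\
$1/5$&$0.73^5$&$0.893^5$&$0.1492$&$0.998$&$0.63285$\\
$1/3$&$0.55^3$&$0.872^3$&$0.0902$&$0.999$&$0.63218$\\
$3/4$&$0$&$1$&$0$&$1$&$7/11$\\
\bottomrule
\end{tabular}
\end{center}
Write $\lambda$ as a convex combination of two consecutive values of $\lambda'$, and let $\bar Q$ be the same combination of the bounds on $Q'$. By concavity,
\[L=\Psi(\lambda)+t_0+(t_1-t_0)q\ge1-\frac1e+(t_1-t_0)(q-\bar Q).\]
On the three intervals, $\bar Q$ equals
\[0.368-1.094\lambda,\qquad0.2377-0.4425\lambda,\qquad0.16236-0.21648\lambda.\]
Since $\lambda(\beta-\gamma\lambda)\le\beta^2/(4\gamma)$ for $\gamma>0$, the product $\lambda\bar Q$ is at most $0.03095$, $0.03193$ and $0.03045$, respectively. Hence $\bar Q\le0.032/\lambda=q$, and $L\ge1-1/e$.
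\end{proof}

For $0<x\le3/7$, apply the lemma with $\lambda=x/(1-x)$, and define the deadlines by $e^{-(1-x)a(x)}=t_1$ and $e^{-(1-x)b(x)}=t_0$. Then $e^{-b(x)}=t_0^{1+\lambda}$, so $b(x)\le6$. For $x>3/7$, let $a(x)=0$ and $b(x)=6$.

\subsection{Proof of Theorem~\ref{thm:round}}

Recall that the minimum of independent exponential variables is exponential, with the sum of their rates, and is independent of the index that attains it. In particular,
\[\Pr[\nu(v)=v\mid T_v]=e^{-(1-x_v)T_v}.\]

(i) and (iii). Write $x=x_v$. If $x=0$, then $v$ is never selected. If $x>3/7$, then almost surely $v$ is selected only when $\nu(v)=v$, and both claims follow. Otherwise, the variable $t=e^{-(1-x)T_v}$ has density $x(1+\lambda)t^{\lambda-1}$ on $(0,1)$, and given $t$ the participant $v$ nominates itself with probability $t$. Hence
\[\Pr[v\in A]=xC=x,\qquad\Pr[v\in A,\ \nu(v)\ne v]=xQ.\]
The event $\nu(v)\ne v$ and the event $v\in A$ depend only on $T_v$ and on the value of $\min_{u\ne v}\xi_u/y_{uv}$. The label that attains this minimum is independent of that pair. So the probability in (iii) equals $xQ/(1-x)=\lambda Q\le0.032$.

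(ii). Write $x=x_u$, and condition on $\xi_u$. The events $\nu(v)=u$ and $u\in A$ are both increasing in all the other clocks. By Harris's inequality,
\[\Pr[u\in A\mid\nu(v)=u,\ \xi_u]\ge\theta(T_u),\qquad\text{where }\theta(T)=\begin{cases}1&T\le a(x),\\e^{-(1-x)T}&a(x)<T\le b(x),\\0&T>b(x).\end{cases}\]
Given $\nu(v)=u$, the variable $\xi_u/y_{uv}$ is exponential with mean $1$. It is at least $T_u$, because $y_{uv}\le x_u$. As $\theta$ is nonincreasing, the probability in (ii) is at least $\int_0^\infty\theta(T)e^{-T}dT$. For $x\le3/7$, the substitution $t=e^{-(1-x)T}$ shows that this integral equals $L\ge1-1/e$. For $x>3/7$, it is at least $\frac7{11}(1-e^{-6})>0.634$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

The output is feasible by construction, and there are polynomially many iterations. Let $O$ be an optimal committee, of value $\OPT$. We may assume that $\OPT>0$, and that $|O|>m$, since otherwise $O$ is recorded. Order $O$ greedily by marginal value under $h$, and consider the iteration in which $F$ consists of the first $m$ members.

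\paragraph*{The linear program}
We have $h(F)\le4\,\OPT$. Indeed, a uniformly random subset of $F$ is feasible, and for each $v$ with $f_v>0$ it contains the best representative of $v$ in $F$, but not $v$, with probability at least $1/4$. Put
\[W_u=h(F\cup\{u\})-h(F)=\sum_{v\in V}(w_{uv}-f_v)^+.\]
By the greedy order and submodularity, $W_u\le h(F)/m\le4\,\OPT/m$ for every $u\in O\setminus F$. So such a member can be ineligible only because of its cost, and there are at most $1/\zeta$ of these. Removing them from $O$ loses at most the sum of their values $W_u$, which is at most $4\,\OPT/(m\zeta)\le\varepsilon\,\OPT$.

The remaining committee defines an integral pair $(x,y)$ on $V\setminus F$. Mix it, with coefficient $1-\varepsilon$, with the pair in which everyone uses the fallback. The result is feasible in line~4, so $\Lambda\ge(1-\varepsilon)^2\OPT$.

If $B'=0$, all eligible participants have cost $0$, line~6 changes nothing, and $F\cup A$ is always feasible. Theorem~\ref{thm:round} then gives an expected value of at least $\alpha\Lambda$, which suffices. Otherwise, we rescale the costs so that $B'=1$.

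Line~5 preserves the objective, and line~6 decreases it by at most $\sum_v\varepsilon\Lambda c_vx_v\le\varepsilon\Lambda$. After line~6, let
\[N_u=\{v\ne u:y_{uv}>0\},\qquad\kappa_u=\sum_{v\in N_u}c_vx_v\]
for every participant $u$ with $x_u>0$. Such a $u$ is eligible, so
\[c_u\le\zeta,\qquad\kappa_u\le\frac{W_u}{\varepsilon\Lambda}\le\frac8{m\varepsilon}=\zeta.\]
By line~5, each $v$ has at most one participant $u$ with $0<y_{uv}<x_u$. Hence $\sum_{u:\,v\in N_u}x_u\le2$, and so $\sum_ux_u\kappa_u\le2$.

\paragraph*{The cost is concentrated}
Let $Y=c(A)$. By Theorem~\ref{thm:round}(i), $\E[Y]\le1-\varepsilon$. Let $I_v$ be the indicator of $\xi_v\le6x_v$. Then $\E[I_v]\le6x_v$, and $v\in A$ implies $I_v=1$. Resampling the clock of a label $u$ changes $Y$ by at most $D_u$, where
\[D_u=c_u+\sum_{v\in N_u}c_vI_v\quad\text{for a participant with }x_u>0,\qquad D_{\bot_v}=c_vI_v.\]
The clocks of participants with $x_u=0$ play no role. In both cases $D_u$ does not depend on $\xi_u$, and $\E[D_u]\le7\zeta$. For a participant $u$, the independence of the $I_v$ gives
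\[\E[D_u^2]\le2c_u^2+2(36\kappa_u^2+6\zeta\kappa_u)\le2\zeta c_u+84\zeta\kappa_u.\]

If $\xi_u>6x_u$, then $u\notin A$, and $\xi_u/y_{uv}>6$ for every $v$, so the exact value of $\xi_u$ does not affect $A$. Resampling the clock of a participant $u$ therefore changes $Y$ only if the old or the new value is at most $6x_u$. This event has probability at most $12x_u$ and is independent of $D_u$. By the Efron--Stein inequality,
\[\mathrm{Var}(Y)\le6\sum_ux_u(2\zeta c_u+84\zeta\kappa_u)+3\sum_vc_v^2x_v\le1023\,\zeta.\]

\paragraph*{The expected value}
Fix $v$ and a label $u\ne v$ with $y_{uv}>0$. Let $Y'$ be the cost after $\xi_u$ is resampled. Then $Y\le Y'+D_u$, and $Y'+D_u$ is independent of $\xi_u$. By the inequalities of Chebyshev and Markov,
\[\Pr[Y'+D_u>1]\le\Pr\Big[Y'>1-\frac\varepsilon2\Big]+\Pr\Big[D_u>\frac\varepsilon2\Big]\le\frac{4092\,\zeta}{\varepsilon^2}+\frac{14\,\zeta}\varepsilon\le\varepsilon^2.\]
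Distinguishing whether $\xi_u/y_{uv}$ exceeds $1/\varepsilon$, we get
\[\Pr[\nu(v)=u,\ Y>1]\le y_{uv}e^{-1/\varepsilon}+\frac{y_{uv}}\varepsilon\cdot\varepsilon^2\le2\varepsilon y_{uv}.\]

Combining this with Theorem~\ref{thm:round}, the following hold together with probability at least $(\alpha-2\varepsilon)y_{uv}$: the set $F\cup A$ is feasible, $\nu(v)=u$, $v\notin A$, and $u\in A\cup\{\bot_v\}$. In that case $v$ contributes at least $w_{uv}$ to $ext(F\cup A)$. For a fixed $v$ these events are disjoint, so the expected value of the output is at least
\[(\alpha-2\varepsilon)(1-\varepsilon)\Lambda\ge(\alpha-5\varepsilon)\,\OPT>0.60005\,\OPT.\]

Finally, the deadlines can be computed by bisection, and the clocks sampled, with polynomially many bits, so that the distribution of the output changes by at most $10^{-5}$ in total variation. This loses at most $10^{-5}\,\OPT$. \qed

\section{Proofs from Section 5}

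\subsection{Proof of Corollary~\ref{cor}}

Suppose first that at most $p$ members are required. Max $k$-hop Ext-Domination and the Non-Secrecy Setting are then instances of Definition~\ref{def:rep}, with utilities in $\{0,1\}$, budget $p$, and cost $1$ for every vertex or candidate. A candidate who does not vote derives utility $0$ from everyone.

Under the Rational-Candidate Setting, compute a matching that assigns each voting candidate to a distinct ballot approving of that candidate. One exists, because the true identities form such a matching. Under any such matching, the value of a committee is the number of ballots that approve of a member, minus the number of members who voted. So we may treat the computed matching as the true one. In all cases, Theorem~\ref{thm:alg} gives a solution $A$ with $|A|\le p$.

It remains to reach exactly $p$ members. In each problem $ext(A)=f(A)-|A|$, where $f(A)$ counts the participants that belong to $A$ or are represented by it. The function $f$ is an integer-valued coverage function. While $|A|<p$, add a candidate that increases $f$, if there is one; this does not decrease $ext$. If there is none, then $f(A)$ already has its largest possible value, and every extension of $A$ to $p$ members is optimal among committees of size $p$. \qed

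\end{document}
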